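# The Alternative DC Algorithm Can Escape to Infinity on Penalized Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternative DC algorithm of Le Thi, Huynh and Pham Dinh converges for a large class of partial DC programs, provided that its iterates are bounded. Its authors apply it to the factorization of a matrix $A$ at rank $p$ through the program

$$\min\ \alpha_1 d^2_{C_1}(X)+\alpha_2 d^2_{C_2}(Y)+\|A-XY\|_F^2 .$$

We show that the boundedness assumption cannot be removed in this application. Let $C_1,C_2$ be closed sets of nonnegative matrices, invariant under diagonal rescaling, and let $\sqrt{\alpha_1\alpha_2}\ge3\sqrt p\,\|A\|_F$. Then every infeasible critical point has a direction of negative curvature. For the orthants and almost every positive $A$, the local minimizers are exactly the nonnegative factorizations of the truncated SVD. Hence there is no local minimizer at all if the truncated SVD has a negative entry. In that case, for large penalties, both versions of the algorithm tend to infinity when started at a suitably scaled optimal nonnegative factorization. The explicit version does so from almost every near-optimal starting point, for generic data if $p=2$ and under strict complementarity for general $p$.

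**Keywords:** partial DC program, DC algorithm, nonnegative matrix factorization, penalty method, strict saddle point

**Mathematics Subject Classification.** 90C26, 90C30, 65K05, 15A23

## 1 Introduction

The DC algorithm minimizes a difference of convex functions by solving a sequence of convex programs [15]. Le Thi, Huynh and Pham Dinh [11] extended it to functions of two blocks of variables which are DC in each block. As for other alternating methods [2], [7], their convergence theory rests on the Lojasiewicz inequality and assumes bounded iterates ([11], Theorems 3.3 and 3.4).

In this paper, we examine that assumption for the matrix factorization problem

$$(MF)\qquad \nu:=\min\{\|A-UV\|^2:\ U\in C_1,\ V\in C_2\}.$$

Here $A\in\mathbb R^{m\times n}$ is nonzero, $p\le\min\{m,n\}$, the sets $C_1\subseteq\mathbb R_+^{m\times p}$ and $C_2\subseteq\mathbb R_+^{p\times n}$ are nonempty and closed, and $\|\cdot\|$ is the Frobenius norm. We speak of the *standard case* when $C_1,C_2$ are the whole orthants. In Section 5.2 of [11], (MF) is replaced by the partial DC program

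$$(PMF)\qquad \inf\ f(X,Y):=\alpha_1d^2_{C_1}(X)+\alpha_2d^2_{C_2}(Y)+\|A-XY\|^2,$$

and two algorithms are derived for it, called ADCA1 and ADCA2 below. For semialgebraic $C_1,C_2$, boundedness is the only hypothesis of the convergence theory that remains to be checked.

Squared distances are a common penalty [8]. Classical theory shows that a compact isolated set of constrained local minimizers is approached by local minimizers of the penalized problems ([4], Section 2.1). In the standard case, the solution set of (MF) is not compact, because $(UD,D^{-1}V)$ has the same product as $(U,V)$ for every positive diagonal $D$.

One effect of this symmetry is well known. If a factor is left unpenalized, rescaling decreases the penalty on the other factor, and the infimum is in general not attained [9], [14]. The usual remedy is to penalize both factors or to normalize one of them. In (PMF) both factors are penalized, and at a critical point no rescaling decreases $f$.

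The closest result we know is due to Gillis and Kumar ([10], Corollary 5). For a positive matrix, the truncated SVD $A_p$ has a factorization with *one* nonnegative factor. This determines the infimum of (PMF) in the standard case, but it gives no information on local minimizers or on the algorithms. A different exterior method for (MF) was proposed recently in [13]; we make no claim about it.

We prove the following results, where $\alpha=\sqrt{\alpha_1\alpha_2}$.

- For scale-invariant constraints and $\alpha\ge3\sqrt p\|A\|$, no infeasible point is a local minimizer of $f$ (Theorem 3.1). In the standard case, for almost every positive $A$, a local minimizer then exists only if $A_p$ already solves (MF) (Theorem 3.2).
- For scale-invariant constraints and large $\alpha$, both algorithms tend to infinity from any solution of (MF) whose multipliers are sufficiently unbalanced (Theorem 4.1).
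- In the standard case, if $A_p$ does not solve (MF) and $\alpha$ is large, ADCA2 tends to infinity from almost every near-optimal point. We prove this under strict complementarity (Theorem 4.2), and for almost every positive $A$ when $p=2$ (Theorem 6.2).
- For all $2\le p<\min\{m,n\}$, there is an open set of positive matrices on which this divergence occurs and the products $X_kY_k$ also stay away from the optimal ones, by a margin independent of $\alpha$ (Theorem 6.1).

The proofs use a deformation which rescales the projections of $X$ and $Y$ separately from the constraint violations. It has negative curvature unless the rank-one terms of $XY$ are large, and nonnegativity rules out large terms at every critical point.

The paper is organized as follows. Section 2 collects the tools and recalls the algorithms. Section 3 describes the local minimizers of (PMF), and Section 4 gives the divergence results. Section 5 extends the local obstruction to other penalties and losses. Applications are given in Section 6.

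## 2 Preliminaries

### 2.1 Semialgebraic sets, the Lojasiewicz inequality and unstable fixed points

We use four known facts.

**(F1)** ([5], Theorem 9.6.2) A polynomial function on a linear space has finitely many critical values.

**(F2)** (A consequence of Hardt's triviality theorem; [5], Theorem 9.3.2) Let $Z\subseteq\mathbb R^r\times\mathbb R^s$ be semialgebraic. There is an open set $\Omega\subseteq\mathbb R^r$ with null complement such that the following holds. If $(a,z)\in Z$, $a\in\Omega$ and $a_l\to a$, then there are $z_l\to z$ with $(a_l,z_l)\in Z$ for large $l$.

**(F3)** ([6], Theorem 3.1) If $\bar w$ is a critical point of a $C^1$ semialgebraic function $f$, there are $\theta\in(0,1)$ and $K>0$ such that $|f(w)-f(\bar w)|^\theta\le K\|\nabla f(w)\|$ near $\bar w$.

**(F4)** ([16], Theorem III.7) Let $\bar w$ be a fixed point of a $C^1$ local diffeomorphism $T$, and let $DT(\bar w)$ have spectral radius greater than $1$. Then $\bar w$ has an open neighborhood such that the points whose forward orbit stays in it form a null set.

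### 2.2 Low rank approximation

For $w=(X,Y)$, we write $R=A-XY$. The columns of $X$ are $x_j$, the rows of $Y$ are $y_j^T$, and $\pi_j:=\|x_j\|\|y_j\|$. Inequalities between matrices are entrywise, except for the semidefinite order $\preceq$.

Let $A=\sum_i\sigma_i\xi_i\eta_i^T$ be a singular value decomposition (SVD), with $\sigma_1\ge\sigma_2\ge\cdots$. A *partial sum* of $A$ is the sum of a subset of the terms of some SVD. The sum $A_p$ of the first $p$ terms is a best approximation of rank at most $p$, and it is the only one if the singular values are distinct. If $A>0$, the Perron–Frobenius theorem shows that $\sigma_1$ is simple and that we may take $\xi_1,\eta_1>0$. Every nonzero nonnegative partial sum $M$ then contains the first term, since $\xi_1^TM\eta_1>0$.

The next lemma is classical and goes back to Baldi and Hornik [3].

**Lemma 2.1** *Suppose that*

$$RY^T=0,\qquad X^TR=0.\tag{1}$$

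*Then $XY$ is a partial sum of $A$. If, in addition, the Hessian of $\|A-XY\|^2$ at $(X,Y)$ is positive semidefinite, then $\|R\|=\|A-A_p\|$.*

*Proof.* The matrices $XY$ and $R$ have orthogonal column spaces and orthogonal row spaces. Their SVDs therefore combine into an SVD of $A$.

For the second assertion, we may assume $R\ne0$. Let $(\sigma,\xi,\eta)$ be its leading singular triple. The Hessian in the direction $(\xi a^T,b\eta^T)$ gives

$$\|Y^Ta\|^2+\|Xb\|^2\ge2\sigma\langle a,b\rangle\qquad\forall a,b\in\mathbb R^p.$$

If $Xb=0$, the choice $a=\varepsilon b$ with small $\varepsilon>0$ shows that $b=0$. So $X$, and likewise $Y$, has rank $p$. For a singular triple $(\sigma',\xi',\eta')$ of $XY$ with $\sigma'>0$, take $a=X^T\xi'$ and $b=Y\eta'$. This yields $\sigma'\ge\sigma$. Hence $XY$ carries the $p$ largest singular values of $A$. □

### 2.3 Brief presentation of ADCA for matrix factorization

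The substitution $(X,Y)=(c\tilde X,\tilde Y/c)$ with $c^4=\alpha_2/\alpha_1$ transforms (PMF), and both algorithms, into their versions with equal parameters. We therefore assume $\alpha_1=\alpha_2=\alpha>0$.

**Algorithms ADCA1 and ADCA2**

1. Choose $w_0=(X_0,Y_0)$.
2. For $k=0,1,\dots$, choose projections $U_k\in P_{C_1}(X_k)$ and $V_k\in P_{C_2}(Y_k)$, and set

$$\begin{aligned}X_{k+1}&=X_k+\big[(A-X_kY_k)Y_k^T-\alpha(X_k-U_k)\big](\alpha I+B_k)^{-1},\\ Y_{k+1}&=Y_k+(\alpha I+B_k')^{-1}\big[X_{k+1}^T(A-X_{k+1}Y_k)-\alpha(Y_k-V_k)\big].\end{aligned}\tag{2}$$

In ADCA1, $B_k=Y_kY_k^T$ and $B_k'=X_{k+1}^TX_{k+1}$. In the explicit version ADCA2, $B_k=2\|Y_kY_k^T\|I$ and $B_k'=2\|X_{k+1}^TX_{k+1}\|I$. These are the algorithms ACDA1-FM and ACDA2-FM of [11]. In Step 2.2 of the first one, we have restored the factor $\alpha_2$ in front of $V_k$, as required by formulas (59) and (61) there.

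**Definition 2.1** *A pair $(X,Y)$ is critical if, for some $U\in P_{C_1}(X)$ and $V\in P_{C_2}(Y)$, the matrices $E=X-U$ and $F=Y-V$ satisfy*

$$RY^T=\alpha E,\qquad X^TR=\alpha F.\tag{3}$$

A local minimizer of $f$ is critical, because freezing $U,V$ gives a smooth majorant which touches $f$ at that point. In the standard case, $E=\min(X,0)$, $F=\min(Y,0)$, and $\nabla f=2(\alpha E-RY^T,\alpha F-X^TR)$ is locally Lipschitz.

The following properties are standard (compare [1] and [11]).

**Lemma 2.2** *Let $\{w_k\}$ be generated by ADCA1 or ADCA2, and write $w_{k+1}-w_k=(\Delta_k,\Delta_k')$.*

*(i) One has*

$$f(w_k)-f(w_{k+1})\ge\|\Delta_k(\alpha I+B_k)^{1/2}\|^2+\|(\alpha I+B_k')^{1/2}\Delta_k'\|^2\ge\alpha\|w_{k+1}-w_k\|^2.$$

*(ii) Every cluster point $\bar w$ is critical, and $f(\bar w)=\lim f(w_k)$.*

*(iii) In the standard case, either $\{w_k\}$ converges or $\|w_k\|\to\infty$.*

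*Proof.* (i) With $U_k$ frozen, the first update changes the majorant by

$$-2\langle\Delta_k(\alpha I+B_k),\Delta_k\rangle+\langle\Delta_k(\alpha I+Y_kY_k^T),\Delta_k\rangle,$$

and $Y_kY_k^T\preceq B_k$. The second update is treated in the same way.

(ii) Since $f\ge0$, the values $f(w_k)$ converge and the steps tend to zero. The projections are locally bounded and have closed graphs, so we can pass to the limit in (2).

(iii) Let $\bar w$ be a cluster point and $\gamma_k=f(w_k)-f(\bar w)$. If some $\gamma_k$ vanishes, the sequence is eventually constant. Otherwise, (2) gives $\|\nabla f(w_k)\|\le K_1\|w_{k+1}-w_k\|$ whenever $w_k$ lies in a small ball around $\bar w$. For those $k$, part (i), (F3) and the concavity of $t^{1-\theta}$ give

$$\|w_{k+1}-w_k\|\le K_2(\gamma_k^{1-\theta}-\gamma_{k+1}^{1-\theta}).$$

Starting from a large index at which $w_k$ is close to $\bar w$, we obtain by induction that the sequence stays in the ball and has finite length. □

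## 3 Local minimizers of the penalized program

Throughout Sections 3, 4 and 6, we make the following assumption.

**(H1)** $C_1D=C_1$ and $DC_2=C_2$ for every positive diagonal $p\times p$ matrix $D$.

It holds in the standard case. It is preserved if one adds cardinality constraints, or requires the columns of $U$ to be monotone, unimodal or mutually orthogonal. By closedness, (H1) implies $C_1D\subseteq C_1$ and $DC_2\subseteq C_2$ for nonnegative diagonal $D$.

We denote the columns of $U,E$ by $u_j,e_j$ and the rows of $V,F$ by $v_j^T,z_j^T$. The first lemma bounds the rank-one terms at all critical points, however the factors are scaled.

**Lemma 3.1** *Let $(X,Y)$ be critical and put $\delta=\|R\|/\alpha$.*

*(i) For each $j$, the norms $\|e_j\|$ and $\|z_j\|$ have a common value $r_j$, and*

$$x_j^TRy_j=e_j^TRy_j=x_j^TRz_j=\alpha r_j^2,\qquad r_j\le\delta\min\{\|x_j\|,\|y_j\|\}.$$

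*(ii) One has $\|R\|^2+\|XY\|^2\le\|A\|^2$ and $\|XY-UV\|\le\sqrt2\,\delta\sum_j\pi_j$.*

*(iii) If $\alpha\ge3\sqrt p\|A\|$, then $\pi_j+\|R\|<3\|A\|$ for all $j$.*

*Proof.* (i) By (H1), $t=1$ minimizes $\|x_j-tu_j\|$ over $t>0$. Hence $\langle u_j,e_j\rangle=0$, and likewise $\langle v_j,z_j\rangle=0$. Equations (3) read $Ry_j=\alpha e_j$ and $R^Tx_j=\alpha z_j$. Thus $x_j^TRy_j$ equals both $\alpha\|e_j\|^2$ and $\alpha\|z_j\|^2$. The other assertions follow from the same two equations.

(ii) The first inequality holds because $\langle R,XY\rangle=\alpha\sum_jr_j^2\ge0$. For the second one,

$$\|x_jy_j^T-u_jv_j^T\|^2=\pi_j^2-(\|x_j\|^2-r_j^2)(\|y_j\|^2-r_j^2)\le r_j^2(\|x_j\|^2+\|y_j\|^2)\le2\delta^2\pi_j^2 .$$

(iii) Here $\delta\le1/(3\sqrt p)$. Let $\Pi=(\sum_j\pi_j^2)^{1/2}$. Since $U,V\ge0$,

$$\|UV\|^2\ge\sum_j\|u_j\|^2\|v_j\|^2\ge(1-\delta^2)^2\Pi^2 .$$

Together with (ii), this gives

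$$\|XY\|\ge\big(1-\delta^2-\delta\sqrt{2p}\big)\Pi\ge\Big(\frac89-\frac{\sqrt2}3\Big)\Pi\ge\frac25\Pi .$$

Therefore $\pi_j+\|R\|\le\frac52\|XY\|+\|R\|\le\frac{\sqrt{29}}2\|A\|<3\|A\|$. □

**Theorem 3.1** *Assume (H1) and $\alpha\ge3\sqrt p\|A\|$. For every critical point $w\notin C_1\times C_2$, there are a direction $d$ and $\kappa>0$ such that*

$$f(w+td)\le f(w)-\kappa t^2\qquad\text{for all small }|t|.$$

*As a result, every local minimizer of $f$ is feasible and satisfies (1), and its product is a partial sum of $A$.*

*Proof.* Choose $j$ with $r_j>0$ and drop this index. Then $x,y\ne0$. For $b,c\in\mathbb R$ and $s=(c-b)/2$, replace $x,y$ by

$$x(t)=x+t(sx+be),\qquad y(t)=y+t(cz-sy),$$

and keep the other columns and rows. This defines $d$.

By (H1), replacing $u,v$ by $(1+ts)u$ and $(1-ts)v$ preserves feasibility for small $|t|$. Relative to these vectors, the violations $e$ and $z$ are both multiplied by $1+t(b+c)/2$. Hence $f(w+td)-f(w)\le\psi(t)$, where

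$$\psi(t)=2\alpha r^2\Big[\Big(1+t\frac{b+c}2\Big)^2-1\Big]+\|R-tW_1-t^2W_2\|^2-\|R\|^2,$$

$$W_1=b\,ey^T+c\,xz^T,\qquad W_2=(sx+be)(cz-sy)^T.$$

Put $\tau=e^TRz$. By Lemma 3.1(i) and the relations $\langle x,e\rangle=\langle y,z\rangle=r^2$,

$$\langle R,W_1\rangle=\alpha r^2(b+c),\qquad\langle R,W_2\rangle=\tfrac14\alpha r^2(c-b)^2+bc\,\tau,$$

$$\|W_1\|^2=r^2(b^2\|y\|^2+c^2\|x\|^2)+2bc\,r^4 .$$

It follows that $\psi(0)=\psi'(0)=0$ and

$$\tfrac12\psi''(0)=r^2(b^2\|y\|^2+c^2\|x\|^2)+2bc\,(\alpha r^2+r^4-\tau).$$

Take $b=\|x\|$ and $c=-\|y\|$. Since $|\tau|\le r^2\|R\|$, Lemma 3.1(iii) yields

$$\tfrac12\psi''(0)\le2r^2\pi_j\,(\pi_j+\|R\|-\alpha)<0 .$$

This proves the first assertion. At a feasible critical point, (3) reduces to (1), and Lemma 2.1 applies. □

**Remark 3.1** A lower bound on $\alpha$ is necessary. Consider the standard case with $p=1$, $A>0$ and $\alpha<\sigma_1$. The point $-\sqrt{\sigma_1-\alpha}\,(\xi_1,\eta_1^T)$ minimizes $\alpha\|X\|^2+\alpha\|Y\|^2+\|A-XY\|^2$, and this function equals $f$ near it. So it is an infeasible local minimizer of $f$.

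We next show that, for generic data, $A_p$ is the only partial sum that can occur.

**Lemma 3.2** *There is a set $\Omega$ of full measure among the positive matrices, consisting of matrices with distinct positive singular values, with the following property. If $A\in\Omega$, and $(X,Y)\ge0$ satisfies (1) and is a local minimizer of the standard problem (MF), then $XY=A_p$.*

*Proof.* Apply (F2) to $Z=\{(A,X,Y):\ X,Y\ge0\text{ and (1) holds}\}$, and keep only the positive matrices with distinct positive singular values. Let $A$ and $(X,Y)$ be as stated. We may assume $R\ne0$.

We first show that all $x_j$ and $y_j$ are nonzero. The matrix $R$ has a positive entry $R_{il}$. Indeed, $R=A$ if $XY=0$, and otherwise $\xi_1^TR=0$ with $\xi_1>0$. Suppose $x_j=0$. Adding a small $\varepsilon>0$ to $Y_{jl}$ does not change the product, so it gives another local minimizer. At that point the derivative of the error with respect to $X_{ij}$ is $-2\varepsilon R_{il}<0$, which is impossible. The case $y_j=0$ is symmetric.

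In particular, the partial sum $XY$ contains the first term. Let $t\downarrow0$ along a sequence, and put $A(t)=A-t\xi_1\eta_1^T$. By (F2), there are $(X_t,Y_t)\to(X,Y)$ with $(A(t),X_t,Y_t)\in Z$. The product $X_tY_t$ is one of the finitely many partial sums of $A(t)$, and it tends to $XY$. Hence $X_tY_t=XY-t\xi_1\eta_1^T$ for small $t$.

Define $c>0$ by $(1+c)^2(\sigma_1-t)=\sigma_1$, and set

$$\tilde X=(I+c\,\xi_1\xi_1^T)X_t,\qquad\tilde Y=Y_t(I+c\,\eta_1\eta_1^T).$$

Then $\tilde X\tilde Y=XY$ and $(\tilde X,\tilde Y)\to(X,Y)$. Moreover $\tilde X,\tilde Y>0$, because the columns of $X_t$ and the rows of $Y_t$ are nonnegative and nonzero. For small $t$, the pair $(\tilde X,\tilde Y)$ is therefore an unconstrained local minimizer of the error. Lemma 2.1 gives $XY=A_p$. □

**Theorem 3.2** *In the standard case, let $A\in\Omega$ and $\alpha\ge3\sqrt p\|A\|$. The local minimizers of $f$ are exactly the pairs $X,Y\ge0$ with $XY=A_p$. In particular, if $A_p$ has a negative entry, then $f$ has no local minimizer.*

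*Proof.* Such pairs are global minimizers, since $f\ge\|A-A_p\|^2$. Conversely, by Theorem 3.1, a local minimizer of $f$ is feasible and satisfies (1). It is then a local minimizer of (MF), and Lemma 3.2 applies. □

## 4 Divergence analysis of ADCA

The *normalization* of $(X,Y)$ is obtained by rescaling each pair $x_j,y_j$ to the common norm $\sqrt{\pi_j}$. Both vectors are set to zero if $\pi_j=0$. Normalization preserves feasibility, the product, and the quantity

$$\Gamma(X,Y):=2\sum_j\|Ry_j\|\,\|R^Tx_j\| .$$

For feasible pairs, $\pi_j\le\|XY\|$. Hence the normalized solutions of (MF) form a nonempty compact set, and $\Gamma$ has a finite maximum $\Gamma^*$ over all solutions.

### 4.1 Starting from an optimal factorization

**Lemma 4.1** *Let $\alpha_l\to\infty$, and let $w^l$ be critical for the function $f_l$ with parameter $\alpha_l$. Then*

$$f_l(w^l)\ge\nu-\Gamma(w^l)/\alpha_l-O(\alpha_l^{-2}).\tag{4}$$

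*The normalizations of the $w^l$ are bounded. If they converge to $(\bar U,\bar V)$, then this pair is feasible, $f_l(w^l)\to\|A-\bar U\bar V\|^2$ and $\Gamma(w^l)\to\Gamma(\bar U,\bar V)$.*

*Proof.* We drop the index $l$. Put $W=XY-UV=EY+XF-EF$. By (3),

$$\|A-UV\|^2=\|R+W\|^2=f(w)+2\alpha\sum_jr_j^2-2\langle R,EF\rangle+\|W\|^2 .$$

By Lemma 3.1, the $\pi_j$ and $\Gamma(w)$ are bounded, $\|W\|=O(1/\alpha)$, and $\|EF\|\le\sum_jr_j^2\le\delta^2\sum_j\pi_j=O(\alpha^{-2})$. Also $\Gamma(w)=2\alpha^2\sum_jr_j^2$. Thus

$$f(w)=\|A-UV\|^2-\Gamma(w)/\alpha+O(\alpha^{-2}),$$

which implies (4). Now apply to $(U,V)$ the rescaling that normalizes $w$. The result is feasible, and by Lemma 3.1(i) it lies within $O(1/\alpha)$ of the normalization of $w$. The remaining assertions follow. □

**Theorem 4.1** *Assume (H1). Let $(U,V)$ be a solution of (MF), with $R=A-UV$, such that*

$$\Lambda(U,V):=\|RV^T\|^2+\|U^TR\|^2>\Gamma^*.\tag{5}$$

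*Then, for all sufficiently large $\alpha$, every sequence generated from $w_0=(U,V)$ by ADCA1 or ADCA2 satisfies $\|w_k\|\to\infty$.*

*Proof.* Let $c_\alpha$ be the infimum of $f$ over its critical points. We claim that

$$\liminf_{\alpha\to\infty}\alpha(c_\alpha-\nu)\ge-\Gamma^*.$$

Otherwise, there are $\varepsilon>0$, $\alpha_l\to\infty$ and critical points $w^l$ with $\alpha_l(f_l(w^l)-\nu)\le-\Gamma^*-\varepsilon$. By Lemma 4.1, a subsequence of their normalizations converges to a solution of (MF). Along it, $\lim\Gamma(w^l)\le\Gamma^*$, which contradicts (4).

On the other hand, (2) shows that $\alpha(w_1-w_0)\to(RV^T,U^TR)$ as $\alpha\to\infty$. By Lemma 2.2(i),

$$\limsup_{\alpha\to\infty}\alpha(f(w_1)-\nu)\le-\Lambda(U,V)<-\Gamma^*.$$

For large $\alpha$, one iteration therefore takes $f$ below every critical value. By Lemma 2.2(ii), the sequence has no cluster point. □

**Remark 4.1** One has $\Lambda-\Gamma=\sum_j(\|Rv_j\|-\|R^Tu_j\|)^2$. If the solution of (MF) is unique up to rescaling and permutation, then (5) holds unless all these terms vanish. Without uniqueness, $\Lambda(tU,V/t)$ is unbounded over $t>0$ as soon as $\Lambda(U,V)>0$.

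We now assume that the constraints affect the optimal value.

**(H2)** $\nu>\|A-A_p\|^2$.

This holds, for instance, if $A\in\Omega$ and $A_p$ has a negative entry.

**Corollary 4.1** *In the standard case, let $A\in\Omega$ satisfy (H2). For every solution $(U,V)$ of (MF), there is $t>0$ such that, for all large $\alpha$, both algorithms tend to infinity from the solution $(tU,V/t)$.*

*Proof.* Lemma 3.2 gives $\Lambda(U,V)>0$. Apply Remark 4.1 and Theorem 4.1. □

### 4.2 Almost every starting point

In this subsection we consider the standard case. The next proof adapts the argument of Lee et al. [12] for block coordinate descent to a piecewise smooth map with variable step sizes.

**Lemma 4.2** *Assume (H2) and $\alpha\ge3\sqrt p\|A\|$. The starting points from which ADCA2 converges to a pair without zero entries form a null set.*

*Proof.* Write one iteration as $T=T_2\circ T_1$, where $T_i$ updates the $i$-th block. On the open set $\mathcal O$ of pairs without zero entries, $f$, $T_1$ and $T_2$ are smooth. Put $H=\frac12\nabla^2f$, $m_1=\alpha+2\|YY^T\|$ and $m_2=\alpha+2\|X^TX\|$. The diagonal blocks of $H$ satisfy $0\preceq H_{ii}\prec m_iI$ on $\mathcal O$.

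The Jacobian of $T_i$ is block triangular, with diagonal blocks $I$ and $I-H_{ii}/m_i$. So $T_i$ is a local diffeomorphism on $\mathcal O$. Since the complement of $\mathcal O$ is null, preimages of null sets under $T_1$, $T_2$ and $T$ are null.

Let $\bar w\in\mathcal O$ be critical. Then $H=H(\bar w)$ has a negative eigenvalue. This follows from Theorem 3.1 if $\bar w$ is infeasible, and from Lemma 2.1 and (H2) if $\bar w>0$. Since $\nabla f(\bar w)=0$, the vector $d'=DT(\bar w)d$ is given by

$$m_1(d_1'-d_1)=-(H_{11}d_1+H_{12}d_2),\qquad m_2(d_2'-d_2)=-(H_{21}d_1'+H_{22}d_2).$$

Let $q(d)=\langle Hd,d\rangle$. These equations imply $q(d')\le q(d)-\alpha\|d'-d\|^2$ and $\|Hd\|\le K\|d'-d\|$. As $H$ is symmetric, we also have $|q(d)|\le K'\|Hd\|^2$. Hence there is $\kappa>0$ such that $q(d')\le(1+\kappa)q(d)$ whenever $q(d)<0$. The powers of $DT(\bar w)$ thus grow exponentially, and its spectral radius exceeds $1$.

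Cover the critical points in $\mathcal O$ by countably many of the neighborhoods given by (F4). An orbit converging to such a point eventually stays in one of them. Its starting point then lies in a countable union of iterated preimages of null sets. □

The KKT conditions of (MF) at $(U,V)\ge0$ are

$$RV^T\le0,\qquad U^TR\le0,\qquad\langle RV^T,U\rangle=\langle U^TR,V\rangle=0.$$

A KKT point is critical for the error restricted to the linear span of its face of the orthant. By (F1), the error takes finitely many values at KKT points. We may thus fix $\bar\nu>\nu$ such that none of these values lies in $(\nu,\bar\nu]$. The last assumption is strict complementarity.

**(H3)** Every solution of (MF) satisfies $U-RV^T>0$ and $V-U^TR>0$.

At a KKT point, these inequalities are invariant under positive diagonal rescaling.

**Theorem 4.2** *In the standard case, assume (H2) and (H3). There is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, ADCA2 satisfies $\|w_k\|\to\infty$ for almost every $w_0$ with $f(w_0)\le\bar\nu$.*

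This level set contains all nonnegative pairs with error at most $\bar\nu$. Those pairs form a set with nonempty interior, independent of $\alpha$.

*Proof.* By Lemmas 2.2 and 4.2, it suffices to show that, for large $\alpha$, no critical point with $f\le\bar\nu$ has a zero entry. Suppose that such points $w^l$ exist for some $\alpha_l\to\infty$. By Lemma 4.1, we may assume that their normalizations $(\hat X^l,\hat Y^l)$ converge to a feasible pair $(U,V)$ with error at most $\bar\nu$.

The vector $\hat x_j^l$ is a nonnegative multiple of $x_j^l$. By (3), $R^l\hat y_j^l$ is a nonnegative multiple of $\min(x_j^l,0)$. The same holds with the roles of the blocks exchanged. Passing to the limit, we see that $(U,V)$ is a KKT point, and hence a solution by the choice of $\bar\nu$.

By (H3), for each $(i,j)$ either $U_{ij}>0$ or $(RV^T)_{ij}<0$. For large $l$, the first case gives $X^l_{ij}>0$ and the second gives $X^l_{ij}<0$. The entries of $Y^l$ are nonzero for the same reason, which is a contradiction. □

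**Remark 4.2** Some restriction on $w_0$ is needed. Let $A>0$ and $\alpha\ge3\|A\|$, and let $X,Y$ be small and negative. Then $R>0$, and each update of ADCA2 produces a negative matrix of norm at most $\frac12\max\{\|X\|,\|Y\|\}$. An open set of starting points thus converges to the origin. We do not know whether (H3) can be dropped for generic $A$ when $p\ge3$, or whether Theorem 4.2 holds for ADCA1.

### 4.3 Products and objective values

Unbounded factors would be harmless if their products approached an optimal product. The next result confines the possible limits to a closed set which does not depend on $\alpha$, namely

$$\Sigma(A):=\{M:\ \operatorname{rank}M^T(A-M)<p\ \text{ or }\ \operatorname{rank}(A-M)M^T<p\}.$$

**Proposition 4.1** *If $\|w_k\|\to\infty$ in ADCA1 or ADCA2, then $\{X_kY_k\}$ is bounded and all its cluster points lie in $\Sigma(A)$.*

*Proof.* The matrices $R_k,E_k,F_k$ are bounded, since $f(w_k)\le f(w_0)$. By (2),

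$$R_kY_k^T=\alpha E_k+\Delta_k(\alpha I+B_k),$$

$$X_{k+1}^TR_{k+1}=\alpha F_k+(\alpha I+B_k')\Delta_k'-X_{k+1}^TX_{k+1}\Delta_k'.$$

By Lemma 2.2(i), the matrices $\Delta_k(\alpha I+B_k)^{1/2}$, $(\alpha I+B_k')^{1/2}\Delta_k'$ and $X_{k+1}\Delta_k'$ tend to zero. Hence $R_kY_k^T$ and $X_k^TR_k$ are $o(\|w_k\|)$.

Let $X_kY_k\to M$ along a subsequence. We may assume that $M$ has rank $p$ and, by symmetry, that $\|X_k\|\ge\|Y_k\|$ along this subsequence. A leading unit left singular vector $\zeta_k$ of $X_k$ then satisfies $R_k^T\zeta_k\to0$. For large $k$, the ranges of $X_k$ and $X_kY_k$ coincide, and they converge to the range of $M$. Any cluster point $\zeta$ of $\{\zeta_k\}$ is thus a unit vector in the range of $M$ with $(A-M)^T\zeta=0$. So $M\in\Sigma(A)$. □

We also record a lower bound valid for every starting point and every penalty.

**Proposition 4.2** *Assume (H1) and (H2). For both algorithms, every $\alpha>0$ and every $w_0$,*

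$$\limsup_{k\to\infty}\sqrt k\,\big(f(w_k)-\|A-A_p\|^2\big)\ge\frac\alpha6\big(\sqrt\nu-\|A-A_p\|\big)>0 .$$

*In the standard case with $A>0$, the number $\|A-A_p\|^2$ is the infimum of $f$.*

*Proof.* Let $\varepsilon_k=f(w_k)-\|A-A_p\|^2$ and $\gamma=\sqrt\nu-\|A-A_p\|$. Then $\alpha(\|E_k\|^2+\|F_k\|^2)\le\varepsilon_k$ and $\|R_k\|\le\|A-A_p\|+\sqrt{\varepsilon_k}$. Since $\sqrt\nu\le\|R_k+E_kY_k+U_kF_k\|$ and $\|U_k\|\le\|X_k\|$, we get

$$\gamma\le\sqrt{\varepsilon_k}\,\big(1+\|w_k\|/\sqrt\alpha\big).\tag{6}$$

Suppose $\varepsilon_k\le c/\sqrt k$ for large $k$. Lemma 2.2(i) and the Cauchy–Schwarz inequality give $\|w_{2k}-w_k\|\le\sqrt{c/\alpha}\,k^{1/4}$. Summing over powers of two, and using $2^{1/4}-1>1/6$, we obtain $\|w_k\|\le O(1)+6\sqrt{c/\alpha}\,k^{1/4}$ for $k=2^j$. Then (6) yields $\gamma\le6c/\alpha$.

For the last assertion, we use the factorization of [10]. As $\xi_1>0$, the span of $\xi_1,\dots,\xi_p$ has a positive basis. So $A_p=XY$ with $X>0$, and $f(tX,Y/t)\to\|A-A_p\|^2$ as $t\to\infty$. □

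## 5 Generalized penalized programs

The formulation in [11] allows other penalties and other measures of the error. The local obstruction persists for every penalty which is a nondecreasing function of the distance. Consider

$$\Phi(X,Y)=\varphi_1(d_{C_1}(X))+\varphi_2(d_{C_2}(Y))+\ell(XY),$$

where $C_1,C_2$ are closed cones and $\varphi_1,\varphi_2:\mathbb R_+\to\mathbb R_+$ are nondecreasing and vanish at $0$.

**Theorem 5.1** *Let $(\bar U,\bar V)$ be feasible, and let $\ell$ be $C^2$ near $\bar U\bar V$. Suppose that $\nabla\ell(\bar U\bar V)\bar V^T\ne0$ and $\bar U^T\nabla\ell(\bar U\bar V)\ne0$. Then $(\bar U,\bar V)$ has a neighborhood, independent of $\varphi_1,\varphi_2$, in which every local minimizer of $\Phi$ is feasible. If $\varphi_1'(0)=\varphi_2'(0)=0$, this neighborhood contains no local minimizer.*

*Proof.* Put $G=-\nabla\ell(XY)$. Near $(\bar U,\bar V)$, the norms $\|GY^T\|$ and $\|X^TG\|$ are at least some $c>0$. Let $(X,Y)=(U+E,V+F)$ be a local minimizer there, with $U,V$ projections of $X,Y$.

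Replacing $E$ by any $E'$ with $\|E'\|\le\|E\|$ does not increase the penalty. The first order condition on this ball gives $\langle G,EY\rangle=\|E\|\|GY^T\|$. Similarly, $\langle G,XF\rangle=\|F\|\|X^TG\|$.

The penalty does not increase along the curve $(e^tU+E,\ e^{-t}V+F)$ either. Hence

$$\psi(t)=\ell(UV+EF+e^tUF+e^{-t}EV)$$

has a local minimum at $0$. With $W=UF-EV$, however,

$$\begin{aligned}\psi''(0)&=\nabla^2\ell(XY)[W,W]-\langle G,EY+XF\rangle+2\langle G,EF\rangle\\&\le K(\|E\|+\|F\|)^2-c(\|E\|+\|F\|),\end{aligned}$$

where $K$ does not depend on $\varphi_1,\varphi_2$. In a small neighborhood, this forces $E=F=0$. Finally, if $\varphi_i'(0)=0$, then $\Phi$ is differentiable at the feasible points of the neighborhood, with nonzero gradient $-(GY^T,X^TG)$. □

## 6 Applications

### 6.1 An open set of examples in every rank

**Theorem 6.1** *Consider the standard case with $2\le p<\min\{m,n\}$. There is a nonempty open set of positive matrices $A$ with the following property. There are $\bar\nu>\nu$, $\mu>0$ and $\alpha_0$, depending only on $A$ and $p$, such that for every $\alpha\ge\alpha_0$ and almost every $w_0$ with $f(w_0)\le\bar\nu$, ADCA2 satisfies*

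$$\|w_k\|\to\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\operatorname{dist}(X_kY_k,\mathcal M)\ge\mu,$$

*where $\mathcal M$ is the set of products of solutions of (MF).*

*Proof.* The set $\mathcal M$ is compact. By Theorem 4.2 and Proposition 4.1, it suffices to find an open set of positive matrices satisfying (H2), (H3) and $\mathcal M\cap\Sigma(A)=\emptyset$.

Let $a\in\mathbb R^{m-p}$ and $b\in\mathbb R^{n-p}$ be positive unit vectors, and let $\mathbf 1\in\mathbb R^p$ be the vector of ones. Set

$$\bar U=\begin{pmatrix}I\\a\mathbf 1^T\end{pmatrix},\qquad\bar V=\begin{pmatrix}I&\mathbf 1b^T\end{pmatrix},\qquad\bar R=\begin{pmatrix}I&-\mathbf 1b^T\\-a\mathbf 1^T&ab^T\end{pmatrix}.$$

The matrix $A^\varepsilon=\bar U\bar V+\varepsilon\bar R$ is nonnegative for $0<\varepsilon<1$, and

$$\bar R\bar V^T=\begin{pmatrix}I-\mathbf 1\mathbf 1^T\\0\end{pmatrix},\qquad\bar U^T\bar R=\begin{pmatrix}I-\mathbf 1\mathbf 1^T&0\end{pmatrix}.\tag{7}$$

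We claim that, for small $\varepsilon>0$, the pair $(\bar U,\bar V)$ is the only solution for $A^\varepsilon$ up to rescaling and permutation. This is true for $\varepsilon=0$, because two nonnegative square matrices with product $I$ are rescaled permutation matrices.

By compactness, every solution for $A^\varepsilon$ can therefore be rescaled and permuted into the form $(\bar U+P,\bar V+Q)$, where $\rho=\|(P,Q)\|\to0$ uniformly as $\varepsilon\to0$. Denote the leading $p\times p$ blocks by $P_1,Q_1$. We can choose the rescaling so that $P_1$ has zero diagonal. The off-diagonal entries of $P_1,Q_1$ are nonnegative.

On the closed cone defined by these conditions, $W=P\bar V+\bar UQ$ vanishes only at the origin. Indeed, if $W=0$, its leading block $P_1+Q_1$ gives $P_1=Q_1=0$, and its off-diagonal blocks then give $P=Q=0$. So $\|W\|\ge\kappa\rho$ on this cone, for some $\kappa>0$. Moreover $\langle\bar R,W\rangle\le0$ by (7). Comparing the errors of the two pairs, we obtain, for small $\varepsilon$,

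$$0\ge\|W+PQ\|^2-2\varepsilon\langle\bar R,W+PQ\rangle\ge\big((\kappa-\rho)^2-2\varepsilon\|\bar R\|\big)\rho^2 .$$

Hence $\rho=0$ for small $\varepsilon$, which proves the claim.

Fix such an $\varepsilon$. By (7), $A^\varepsilon$ satisfies (H3). Since $I-\mathbf 1\mathbf 1^T$ is invertible for $p\ge2$, we also have $\bar U\bar V\notin\Sigma(A^\varepsilon)$. For $A$ near $A^\varepsilon$, every normalized solution is near a normalized solution for $A^\varepsilon$, so both properties persist. They imply (H2), since otherwise a solution would be an unconstrained minimizer and its product would lie in $\Sigma(A)$. The positive matrices near $A^\varepsilon$ form the required set. □

### 6.2 Factorization at rank two

At rank two, strict complementarity is not needed for generic data. Let $\nu'$ be the least error of a nonnegative pair satisfying (1). It is well defined for $A\in\Omega$, which has finitely many partial sums.

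**Theorem 6.2** *Consider the standard case with $p=2$. For almost every positive $A$ satisfying (H2), one has $\nu'>\nu$ and $\nu'\ge\|A\|^2-\sigma_1^2-\sigma_3^2$. Moreover, for all sufficiently large $\alpha$, ADCA2 satisfies $\|w_k\|\to\infty$ for almost every $w_0$ with $f(w_0)<\nu'$.*

*Proof.* Let $A\in\Omega$. Lemma 3.2 gives $\nu'>\nu$. The second inequality holds because the partial sum $A_2$ is excluded by (H2). Also $\nu'\le\|A-A_1\|^2$, as $\xi_1,\eta_1>0$.

A critical point with $f<\nu'$ is therefore infeasible, and its product has rank two. By Lemmas 2.2 and 4.2, it remains to show that it has no zero entry.

*Step 1. For $\alpha$ larger than a constant depending only on $A$, every row of $X$ has a positive entry.* Suppose that row $i$ of $X$ is nonpositive. Then row $i$ of $UV$ is zero, and by Lemma 3.1 row $i$ of $XY$ is $O(1/\alpha)$. So the entries in row $i$ of $R$ are at least $\beta=\frac12\min_{k,l}A_{kl}$. For $j$ with $r_j>0$,

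$$(Ry_j)_i\ge\beta\|v_j\|-\|R\|r_j\ge\big(\beta(1-\delta)-\delta\|A\|\big)\|y_j\|>0 .$$

This contradicts $Ry_j=\alpha e_j\le0$.

*Step 2. The matrix $X$ has a row with signs $(-,+)$ and a row with signs $(+,-)$.* Say $r_1>0$. Step 1 gives a row of the first kind and shows that $\langle x_2,e_1\rangle<0$. By (3), $X^TE=FY^T$, so $\langle z_2,y_1\rangle=\langle x_2,e_1\rangle\ne0$. Hence $r_2>0$, and Step 1 gives a row of the second kind.

*Step 3. Zero entries are not generic.* Fix $\alpha>0$ and a sign pattern for $(X,Y)$ which has both kinds of rows and at least one zero. Let $S$ be the manifold of pairs with this pattern and with $\operatorname{rank}XY=2$. On $\mathbb R^{m\times n}\times S$, the map

$$\Psi(A,X,Y)=(RY^T-\alpha E,\ X^TR-\alpha F)$$

is smooth. We show that its derivative is surjective at every zero.

Let $(P,Q)$ be orthogonal to the range of the derivative. Variations of $A$ give $PY+XQ=0$. As $X,Y$ have rank two, $P=XN$ and $Q=-NY$ for a $2\times2$ matrix $N$. A variation $\dot X$ tangent to $S$, with induced variation $\dot E$, then gives

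$$\langle XN,\dot E\rangle+\langle EN^T,\dot X\rangle=0,$$

where we used $RY^T=\alpha E$. Let row $i$ have signs $(-,+)$. Varying $X_{i2}$ gives $X_{i1}N_{21}=0$, and varying $X_{i1}$ then gives $2X_{i1}N_{11}=0$. A row with signs $(+,-)$ gives $N_{12}=N_{22}=0$ in the same way. Thus $P=Q=0$.

Consequently, $\Psi^{-1}(0)$ is empty or is a manifold of dimension $mn+\dim S-2(m+n)<mn$. Its projection to the space of matrices $A$ is null.

Take the union over the finitely many sign patterns. The exceptional pairs $(A,\alpha)$ form a semialgebraic set, which is null by Fubini's theorem. For almost every $A$, the exceptional values of $\alpha$ form a null semialgebraic subset of $\mathbb R$, hence a finite set. Taking $\alpha$ beyond these values completes the proof. □

### 6.3 Sparse factorization

Under a sufficiently strong sparsity constraint, no genericity assumption is needed.

**Corollary 6.1** *Let $C_1$ consist of the nonnegative matrices with at most $s$ nonzero entries, where $1\le s<m$. Let $C_2\ne\{0\}$ satisfy (H1), and let $A$ be any positive matrix. If $\alpha\ge3\sqrt p\|A\|$, then $f$ has no local minimizer. Moreover, every solution of (MF) has a rescaling from which both algorithms tend to infinity for all large $\alpha$.*

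*Proof.* Let $(X,Y)$ be feasible and satisfy (1). If $XY\ne0$, this partial sum contains the first term, so $XY\eta_1=\sigma_1\xi_1>0$. This is impossible, because $X$ has a zero row. Hence $R=A>0$, and (1) forces $X=0$ and $Y=0$.

There is a feasible pair with $UV\ne0$, and $f(tU,tV)<f(0,0)$ for small $t>0$. So the origin is neither a local minimizer of $f$ nor a solution of (MF). The first assertion now follows from Theorem 3.1. Every solution has $\Lambda>0$, and the second assertion follows from Remark 4.1 and Theorem 4.1. □

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16**, 531–547 (2005).

[2] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Lojasiewicz inequality, *Math. Oper. Res.*, **35**, 438–457 (2010).

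[3] P. Baldi, K. Hornik, Neural networks and principal component analysis: learning from examples without local minima, *Neural Networks*, **2**, 53–58 (1989).

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press (1982).

[5] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[6] J. Bolte, A. Daniilidis, A. Lewis, The Lojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.*, **17**, 1205–1223 (2007).

[7] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.*, **146**, 459–494 (2014).

[8] E. C. Chi, H. Zhou, K. Lange, Distance majorization and its applications, *Math. Program.*, **146**, 409–436 (2014).

[9] J. E. Cohen, V. Leplat, Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models, arXiv:2403.18517 (2024).

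[10] N. Gillis, A. Kumar, Exact and heuristic algorithms for semi-nonnegative matrix factorization, arXiv:1410.7220 (2014).

[11] Le Thi Hoai An, Huynh Van Ngai, Pham Dinh Tao, Alternative DC algorithm for partial DC programming, preprint, Optimization Online (2019).

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid saddle points, arXiv:1710.07406 (2017).

[13] Q. Lu, T. Monsoor, E. Ebrahimzadeh, K. Sharma, V. Roychowdhury, An exterior method for nonnegative matrix factorization, arXiv:2605.19325 (2026).

[14] A. Marmin, J. H. de Morais Goulart, C. Févotte, Majorization-minimization for sparse nonnegative matrix factorization with the β-divergence, arXiv:2207.06316 (2022).

[15] Pham Dinh Tao, Le Thi Hoai An, Convex analysis approach to D.C. programming: theory, algorithms and applications, *Acta Math. Vietnam.*, **22**, 289–355 (1997).

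[16] M. Shub, *Global Stability of Dynamical Systems*, Springer (1987).
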